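# Implementation in Biased-Belief Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what a designer can achieve when agents distort their beliefs about each other's behavior whenever doing so pays. The solution concept is the biased-belief equilibrium (BBE) of Heller and Winter (2020). We consider two agents with complete information, finitely many states and alternatives, lotteries, and quasilinear transfers. In this setting a social choice function is implementable in BBE by a finite mechanism if and only if it is Maskin monotonic. Strategic biases therefore do not shrink the set of Nash implementable functions. Implementation is exact, no fines are paid in any BBE, and undistorted beliefs are stable. The characterization fails if beliefs may be non-monotone, or if fines must be arbitrarily small.

## 1 Introduction

A mechanism is usually evaluated on the premise that its participants correctly anticipate each other's behavior. Heller and Winter (2020) give a reason to doubt this premise even for experienced participants. A distorted belief changes how its holder reacts to his opponent, so it can serve as a commitment, and a distortion that pays has no tendency to disappear. The resulting behavior need not be a Nash equilibrium, and it need not even be rationalizable.

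This poses a particular difficulty for a designer. She cannot measure the biases and then correct for them, because the biases adapt to the rules she announces. Heller and Winter close their paper by warning that such distortions may defeat standard mechanisms, and by suggesting a search for mechanisms that keep beliefs unbiased or allow for the biases. We determine exactly when such mechanisms exist, for two agents with complete information in a finite environment with lotteries and transfers.

**Solution Concept.** In a biased-belief equilibrium (BBE), each agent has a function that maps the opponent's actual strategy to a perceived one, and he best replies to what he perceives. The function is monotone, so it never reverses the direction of a change in the opponent's play. Neither agent can gain by adopting another function. A mechanism implements a social choice function in BBE if, in every state, every BBE produces the prescribed outcome.

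This is a demanding requirement. Every Nash equilibrium is a BBE outcome, and so is each agent's best Stackelberg outcome among undominated commitments. There can also be outcomes in which both agents make costly mistakes, and each is deterred from correcting his own by the way the other would perceive the correction.

**Main Result.** Theorem 1 shows that, in the environment above, Maskin monotonicity is necessary and sufficient for implementation in BBE. This is the condition that characterizes Nash implementation there. The mechanism is finite and uses fines only off the equilibrium path. It meets both of Heller and Winter's suggestions. Every BBE gives the right outcome, however distorted its beliefs. Moreover, undistorted beliefs form a strong BBE, which is the notion that they show to be equivalent to evolutionary stability.

The main idea is to provide each agent with a *persuasive* message. If he switches to this message and the opponent notices any change at all, then every reply that would hurt him becomes strictly suboptimal. If the opponent notices nothing, the opponent does not react. In neither case can the switch be punished.

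**Additional Results.** Two assumptions of the theorem cannot be dropped. If beliefs may be non-monotone, some Maskin monotonic functions cannot be implemented by any finite mechanism (Proposition 2). In states where the two agents have common interests, transfers must be at least a quarter of what the agents would gain from a joint lie (Proposition 3, for functions that prescribe no transfers).

We also extend BBE to any number of agents. Under that extension, every function that selects full-support lotteries is implementable, so every function is approximately implementable (Proposition 4).

**Structure.** Section 2 reviews earlier work and Section 3 sets out the model. Section 4 derives the necessary condition. Section 5 contains the main theorem and the mechanism, and Section 6 the additional results. Section 7 concludes. The longer proofs are in the Appendix.

## 2 Related Literature and Contributions

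Maskin (1999) introduced the monotonicity condition and proved it necessary for Nash implementation. Moore and Repullo (1990) and Dutta and Sen (1991) treat the two-agent problem.

The closest result to ours is that of Chen, Kunimoto, Sun and Xiong (2022). They show that, with lotteries and transfers, Maskin monotonicity suffices for implementation in mixed Nash equilibrium by a finite mechanism. Since Nash equilibria are BBE outcomes, Theorem 1 strengthens their theorem for two agents and finitely many alternatives. We use their challenge scheme and their idea of checking one agent's report against the other's. The lotteries that reward a true declaration of one's type go back to Abreu and Matsushima (1992). Our contribution lies in the set-valued reports, the fines that make a message persuasive, and the analysis of profiles in which neither agent best replies.

Other work strengthens Nash implementation in different directions. Banerjee, Chen and Sun (2025) study correlated equilibrium. Chen, Kunimoto, Sun and Xiong (2021) characterize rationalizable implementation by a stronger monotonicity condition due to Bergemann, Morris and Tercieux (2011). These results do not cover BBE, whose outcomes need not be rationalizable. Eliaz (2002) and de Clippel, Saran and Serrano (2019) design mechanisms for faulty agents and for level-$k$ agents. In those papers the departure from rationality is exogenous, whereas here it responds to the mechanism.

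Biases selected by payoffs belong to the indirect evolutionary approach (Dekel, Ely and Yilankaya, 2007; He and Libgober, 2020), which takes the game as given. Unrestricted conditional commitments lead to folk theorems (Fershtman, Judd and Kalai, 1991; Kalai, Kalai, Lehrer and Samet, 2010), and Heller and Winter prove folk theorems for relaxations of BBE. Theorem 1 and Proposition 2 show that their monotonicity requirement on beliefs is also decisive for design.

## 3 Model

### 3.1 Underlying Game

There are two agents. We write $i$ for one and $j$ for the other, and we reorder the coordinates of pairs when convenient. The set $A$ of alternatives is finite. An *outcome* is a lottery together with two transfers, $x=(\ell,\tau_1,\tau_2)\in X=\Delta(A)\times\mathbb R^2$.

Agent $i$ has a finite set $\Theta_i$ of types. Type $t$ has utility
$$u_i(x,t)=\sum_{a\in A}\ell(a)\,v_i(a,t)+\tau_i .$$
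Distinct types have distinct preferences, that is, their valuations do not differ by a constant. The set of *states* is an arbitrary nonempty set $\Theta\subseteq\Theta_1\times\Theta_2$. The agents know the state and the designer does not. A *social choice function* is a map $f:\Theta\to X$.

A *mechanism* consists of finite message sets $M_1,M_2$ and a map $g:M_1\times M_2\to X$. In state $\theta$ it induces a finite game with payoffs $\pi_i(m)=u_i(g(m),\theta_i)$ and strategies $s_i\in\Delta(M_i)$. A strategy is *undominated* if it is a best reply to some strategy of the opponent.

### 3.2 Biased Beliefs and BBE

The definitions in this subsection are those of Heller and Winter (2020).

A *biased belief* of agent $j$ is a continuous map $\psi_j:\Delta(M_i)\to\Delta(M_i)$. It is *undistorted* if it is the identity, and *blind* if it is constant. It is *monotone* if
$$\psi_j\big((1-\alpha)s_i+\alpha m\big)(m')\le\psi_j(s_i)(m')\tag{1}$$
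for all $s_i$, all $\alpha\in[0,1]$, and all messages $m'\ne m$. A profile $s$ is an *equilibrium of the biased game* $(\psi_1,\psi_2)$ if each $s_j$ is a best reply to $\psi_j(s_i)$.

Let $s$ be such an equilibrium, and let $i$ deviate to $\psi_i'$. An equilibrium $s'$ of $(\psi_i',\psi_j)$ is *implausible* if $\psi_j(s_i')=\psi_j(s_i)$, $s_j'\neq s_j$, and $(s_i',s_j)$ is also an equilibrium of $(\psi_i',\psi_j)$. Otherwise it is *plausible*. A plausible equilibrium always exists.

**Definition 1.** A pair $(\psi,s)$ is a *BBE* if:

1. both beliefs are monotone;
2. $s$ is an equilibrium of the biased game $\psi$; and
3. after every deviation $\psi_i'$, some plausible equilibrium $s'$ satisfies $\pi_i(s')\le\pi_i(s)$.

We then call $s$ a *BBE outcome*. The BBE is *strong* if the inequality holds for every equilibrium after every deviation.

### 3.3 Implementation

A profile $s$ *yields* $x$ if $g(m)=x$ for every $m$ in the support of $s$.

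**Definition 2.** A mechanism *implements $f$ in BBE* if, in each state $\theta$, every BBE outcome yields $f(\theta)$.

Biases may thus depend on both the mechanism and the state. Transfers off the equilibrium path need not be balanced.

For types $t,t'\in\Theta_i$, write $t\succeq_x t'$ if, for all $y\in X$,
$$u_i(y,t')\le u_i(x,t')\ \Longrightarrow\ u_i(y,t)\le u_i(x,t).$$
This relation is reflexive and transitive. A set $U\subseteq\Theta_i$ is an *$x$-upper set* if $t'\in U$ and $t\succeq_xt'$ imply $t\in U$.

**Definition 3.** The function $f$ is *Maskin monotonic* if $f(\theta)=f(r)$ for all states $\theta,r$ such that $\theta_i\succeq_{f(r)}r_i$ for both $i$.

When a state $\theta$ is fixed, we write $u_i^*=u_i(f(\theta),\theta_i)$.

## 4 Nash Equilibria and BBE Outcomes

A mechanism that implements in BBE also implements in Nash equilibrium, and it leaves no advantage to a Stackelberg leader. The proof uses the equilibria constructed in Propositions 1 and 7 of Heller and Winter. Formally:

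**Proposition 1.** *Suppose that a mechanism implements $f$ in BBE. Then $f$ is Maskin monotonic, and in each state $\theta$:*

*(a) every Nash equilibrium is a BBE outcome, and hence yields $f(\theta)$;*

*(b) if $s_i$ is undominated and $s_j$ is a best reply to it, then $\pi_i(s)\le u_i^*$;*

*(c) undistorted beliefs and any Nash equilibrium form a strong BBE.*

*Proof.* (a) Let $s$ be a Nash equilibrium, and give each $j$ the blind belief $s_i$. After any deviation by $i$ there is an equilibrium in which $j$ still plays $s_j$. It is plausible, and $i$ does not gain in it.

(b) The profiles in question form a compact set. Let $s$ maximize $\pi_i$ on it. Give $i$ a blind belief to which $s_i$ is a best reply, and give $j$ the undistorted belief. Any deviation by $i$ leads to a profile in the same set. After a deviation by $j$, there is a plausible equilibrium in which $i$ still plays $s_i$, and $j$ cannot gain there. So $s$ is a BBE outcome, and $\pi_i(s)=u_i^*$.

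Part (c) follows from (a) and (b).

Finally, let $\theta_i\succeq_{f(r)}r_i$ for both $i$. A Nash equilibrium in state $r$ yields $f(r)$, so it is also a Nash equilibrium in state $\theta$. By (a), $f(\theta)=f(r)$. ∎

## 5 Main Result

The necessary condition is also sufficient. Formally:

**Theorem 1.** *In the two-agent environment of Section 3, $f$ is implementable in BBE by a finite mechanism if and only if it is Maskin monotonic. The mechanism can be chosen so that, in every state, undistorted beliefs and a pure message profile form a strong BBE.*

For the rest of this section, $f$ is Maskin monotonic.

### 5.1 Preliminary Result

We need three families of outcomes. The first lets a type challenge a claim about him. The second rewards him for a true declaration. The third is worst for him when his type is named correctly.

**Lemma 1.** *There are $\gamma\in(0,1]$ and outcomes $y_i(x,\rho,t)$, $z_i^+(t)$, $z_i^-(t)$, for $x\in f(\Theta)$ and $\rho,t\in\Theta_i$, with the following properties.*

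*(a) Type $t$ weakly prefers $y_i(x,\rho,t)$ to every $y_i(x,\rho,t')$. If $t\succeq_x\rho$, then $y_i(x,\rho,t)=x$. Otherwise $u_i(y_i(x,\rho,t),t)\ge u_i(x,t)+\gamma$.*

*(b) For $t'\neq t$,*
$$u_i(z_i^+(t),t)\ge u_i(z_i^+(t'),t)+\gamma,\qquad u_i(z_i^-(t),t)\le u_i(z_i^-(t'),t)-\gamma .$$

*Proof.* (a) For each $t\not\succeq_x\rho$, choose an outcome that $t$ strictly prefers to $x$ and $\rho$ does not. Form a menu from these outcomes and $x$, and assign each type a favorite element. If $t\succeq_x\rho$, then $x$ is a favorite, and we assign $x$.

(b) Let $\bar v_t\in\mathbb R^A$ be $v_i(\cdot,t)$ minus its mean. For small $\kappa>0$, let $z_i^\pm(t)$ consist of the uniform lottery plus $\pm\kappa\bar v_t$, and a transfer $\mp\kappa|\bar v_t|^2/2$ to $i$. Then $u_i(z_i^\pm(t'),t)$ equals $\mp\kappa|\bar v_t-\bar v_{t'}|^2/2$ plus a term that does not depend on $t'$.

Only finitely many strict inequalities are involved, so a common $\gamma$ exists. ∎

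### 5.2 The Mechanism

For $x\in f(\Theta)$, define
$$V_x=\{t\in\Theta_1\times\Theta_2:\ t_1\succeq_xr_1\text{ and }t_2\succeq_xr_2\text{ for some state }r\text{ with }f(r)=x\}.$$
Maskin monotonicity says exactly that
$$V_x\cap\Theta=f^{-1}(x).\tag{2}$$

**Messages.** A message $m_i=(x_i,U_i,\rho_i,t_i)$ has four parts:

- a *proposal* $x_i\in f(\Theta)$;
- a *self-description* $U_i$, which is a nonempty $x_i$-upper subset of $\Theta_i$;
- a *claim* $\rho_i\in\Theta_j$ about the opponent;
- a *declaration* $t_i\in\Theta_i\cup\{\varnothing\}$.

The message is *silent* if $t_i=\varnothing$, and *loud* otherwise. Two messages *agree* if
$$x_1=x_2,\qquad U_1\times U_2\subseteq V_{x_1},\qquad \rho_1\in U_2,\qquad\rho_2\in U_1 .$$

**Constants.** Let $N=\max_i|M_i|$. Let $C\ge1$ bound the utility difference, for any type of either agent, between any two outcomes taken from $f(\Theta)$ or from Lemma 1. Set
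$$c=C+2,\qquad k=20cN,\qquad K=6kN,\qquad B=12K^2,\qquad\varepsilon=\frac{\gamma}{2B},\qquad\eta=\frac{\varepsilon\gamma}{4}.$$
Note that $\varepsilon C<\gamma/12$, so that $\eta>3\varepsilon^2C$.

**Outcome.** The base outcome $y^0$ is the common proposal if the messages agree. Otherwise it is $\frac12z_1^-(\rho_2)+\frac12z_2^-(\rho_1)$. The mechanism selects the convex combination
$$y^0+\sum_{i\text{ loud}}\Big[\varepsilon^2\big(z_i^+(t_i)-y^0\big)+\varepsilon\,\mathbf 1\{\text{agree}\}\big(y_i(x_i,\rho_j,t_i)-y^0\big)\Big]$$
and adds the following transfers.

**Transfers.** A loud agent pays a fee $\eta$, and his opponent receives $\varepsilon^2C$. Agent $i$ also pays the *fine*
$$F_i=\begin{cases}L(m_j)\,\mathbf 1\{\text{disagree}\}&\text{if }m_j\text{ is silent},\\[2pt] B\,\mathbf 1\{\rho_i\ne t_j\}+K\,\mathbf 1\{i\text{ misfits}\}+k\,\mathbf 1\{\text{disagree}\}&\text{if }m_j\text{ is loud},\end{cases}$$
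where
$$L(m_j)=B+3K+5c\,|U_j|\ \le\ B+4K .$$
Agent $i$ *misfits* if the pair $(\rho_j,t_j)$ reported by his opponent is a state, and either $\rho_j\notin U_i$ or $U_i\times\{t_j\}\not\subseteq V_{x_i}$. Finally, a silent agent with $F_i>0$ pays a surcharge of $1$.

Two facts follow from the definitions. First,
$$F_i=0\iff\text{the messages agree, and }t_j\in\{\varnothing,\rho_i\},\tag{3}$$
and otherwise $k\le F_i\le B+4K$. Second, in every state,
$$|\pi_i(m)+F_i(m)-u_i^*|\le c .\tag{4}$$

### 5.3 Why the Mechanism Works

*Sketch of proof (formal proof in Appendix A.1).* The argument has three parts.

**Limits on punishment.** Whatever an agent believes, he never declares a false type. If he is silent, his self-description contains his true type. This bounds how severely an opponent with undistorted beliefs can be punished. As a result, in any BBE each agent sends, with probability bounded away from zero, messages that are consistent with the true state.

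**A persuasive message.** Let $d_i$ be the silent message with a true claim and the largest self-description that agrees with a suitable set of these messages of $j$. Take any reply of $j$ that disagrees with $d_i$. Compared with what $j$ was sending, this reply does strictly worse against $d_i$ than against any other message of $i$. The three terms of $L$ and the outcomes $z^-$ are there to ensure this. If $i$ commits to $d_i$, a monotone belief can only shift probability toward $d_i$. So either $j$ does not react, or he reacts by agreeing with $d_i$.

**Accounting.** Adding the two agents' gains from these commitments shows that one of them gains, unless both are silent and agree on $f(\theta)$ with probability one. ∎

## 6 Additional Results

We first record a simple class of Maskin monotonic functions. Suppose that the lottery in $x$ has full support and $t\neq t'$. For small $\alpha>0$, the point $x+\alpha(z_i^+(t)-z_i^+(t'))$ is an outcome. It is better than $x$ for $t$ and worse for $t'$, so $t\not\succeq_xt'$. Hence every function that selects only full-support lotteries is Maskin monotonic.

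### 6.1 Non-Monotone Beliefs

A *non-monotone BBE* is defined by dropping the first requirement of Definition 1. Beliefs remain continuous, and implausible equilibria remain excluded.

Say that agent $i$ is *exposed* in state $\theta$ to state $r$ if $r_j=\theta_j$ and
$$u_i(f(\theta),\theta_i)>u_i(f(r),r_i)+\max_{a\in A}\big[v_i(a,\theta_i)-v_i(a,r_i)\big].\tag{5}$$
The opponent can then hurt $i$ by coming to believe that $i$ behaves as in state $r$. Without monotonicity, no finite mechanism can disarm such threats when both agents have them. Formally:

**Proposition 2.** *Suppose that in some state $\theta$ each agent $i$ is exposed to two states $r,r'$ with $u_j(f(r),\theta_j)\ne u_j(f(r'),\theta_j)$. Then no finite mechanism implements $f$ in non-monotone BBE.*

The proof is in Appendix A.2.

**Example 1.** Let $A=\{a,b\}$, $\Theta=\{0,1,2\}^2$, $v_i(a,t)=0$ and $v_i(b,t)=t$. Let $f$ toss a fair coin and pay $\theta_j$ to each agent $i$, with an additional $2$ to each in state $(2,2)$. By Theorem 1, $f$ is implementable in BBE.

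In state $(2,2)$ the left side of (5) is $5$. For $r_i\in\{0,1\}$ the right side is at most $4$, and $u_j(f(r),2)=1+r_i$. So $f$ is not implementable in non-monotone BBE.

### 6.2 The Size of the Fines

Abreu and Matsushima (1992) and Chen et al. (2022) obtain, under their respective hypotheses, implementation with arbitrarily small transfers. Theorem 1 has no such counterpart. Formally:

**Proposition 3.** *Let $f$ prescribe no transfers, and let both agents have the same valuation $v$ in state $\theta$. If a mechanism implements $f$ in BBE with all transfers at most $T$ in absolute value, then*
$$T\ge\tfrac14\max_{r\in\Theta}\big[v(f(r))-v(f(\theta))\big].$$

*Proof.* Let $s$ be a Nash equilibrium in state $r$. It yields $f(r)$. We evaluate all payoffs in state $\theta$, where $|\pi_1-\pi_2|\le2T$. Let $b_1$ be a best reply to $s_2$, and let $b_2$ be a best reply to $b_1$. Then
$$\pi_1(b_1,b_2)\ge\pi_2(b_1,b_2)-2T\ge\pi_2(b_1,s_2)-2T\ge\pi_1(b_1,s_2)-4T\ge v(f(r))-4T .$$
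By Proposition 1(b), the left side is at most $v(f(\theta))$. ∎

### 6.3 More Than Two Agents

Heller and Winter define BBE for two players. We extend it to $n$ agents, keeping the rest of the environment unchanged. Agent $j$ has a biased belief $\psi_{ji}$ about each opponent $i$, and he best replies to the product of the perceived strategies. In a BBE each $\psi_{ji}$ is monotone.

To extend plausibility, fix the deviator's new strategy $s_i'$ and consider an adjustment process that starts at $(s_i',s_{-i})$. In each round, every non-deviator whose perception has just changed switches to a best reply, and the others stay put. Suppose that all these best replies are unique, and that the process stops at an equilibrium of the new biased game. Then every other equilibrium in which $i$ plays $s_i'$ is implausible. No further equilibria are excluded. For $n=2$ this is the definition of Section 3.2.

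**Proposition 4.** *Let $n\ge2$, and suppose that $f$ selects a full-support lottery in every state. Under the extension above, there is a finite mechanism that has a unique BBE outcome in each state $\theta$, and this outcome yields $f(\theta)$.*

The proof is in Appendix A.3. Mixing with the uniform lottery shows that every social choice function is arbitrarily close to one that is implementable in BBE.

## 7 Conclusion

In a fixed game, strategically chosen biases can move behavior far from Nash equilibrium. When the game is designed for two completely informed agents, and lotteries and large fines are available, these biases do not reduce what can be implemented. The designer needs to know only that perceptions never reverse the direction of a change in behavior.

Two questions remain open. We have no exact characterization for three or more agents, where the reaction of one opponent can change the perceptions of another. We also do not treat incomplete information, where one agent's report cannot be checked directly against the other's.

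## Appendix A: Proofs

### A.1 Proof of Theorem 1

Necessity is part of Proposition 1. For sufficiency, take the mechanism of Section 5.2 and fix a state $\theta$. Write $x^*=f(\theta)$ and $F=F_1+F_2$. In the arguments of $\pi_i$ and $F_i$, agent $i$'s own message is listed first.

#### Step 1: Best replies to arbitrary beliefs

Call $m_i$ *admissible* if it is loud with $t_i=\theta_i$, or silent with $\theta_i\in U_i$.

**Lemma 2.** *Every message that is a best reply to some belief is admissible.*

*Proof.* The declared type of a loud agent affects his own payoff only through $y_i$ and $z_i^+$. By Lemma 1, the true declaration is strictly better than any other.

Now let $m_i$ be silent, and let $\hat m_i$ be the same message with declaration $\theta_i$. Switching to $\hat m_i$ does not affect agreement or $F_i$, and it avoids the surcharge. The fee and the $z_i^+$ term together cost at most $\eta+\varepsilon^2C\le\varepsilon\gamma/2$. So for every $m_j$,
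$$\pi_i(\hat m_i,m_j)-\pi_i(m_i,m_j)\ \ge\ \mathbf 1\{F_i>0\}+\varepsilon\gamma\,\mathbf 1\{\text{agree},\ \theta_i\not\succeq_{x_i}\rho_j\}-\frac{\varepsilon\gamma}2 .\tag{6}$$
Suppose that $\theta_i\notin U_i$. If the messages disagree, then $F_i>0$. If they agree, then $\rho_j$ lies in the upper set $U_i$, so $\theta_i\not\succeq_{x_i}\rho_j$. The right side of (6) is therefore always positive, and $m_i$ is never a best reply. ∎

**Lemma 3.** *Suppose that some silent message of $j$ is a best reply to a belief $q$. Then there is a message of $i$ with claim $\theta_j$ that agrees with every pure best reply of $j$ to $q$.*

*Proof.* Apply (6) to this silent message $m_j$ and take expectations under $q$. We obtain
$$q(F_j>0)\le\frac{\varepsilon}{2}\le\frac14,\qquad q(\text{agree},\ \theta_j\not\succeq_{x_j}\rho_i)\le\frac12 .$$
So some message $m^\circ=(x^\circ,U^\circ,\rho^\circ,t^\circ)$ of $i$ has $q(m^\circ)\ge1/(4N)$, agrees with $m_j$, and satisfies $\theta_j\succeq_{x^\circ}\rho^\circ$.

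The expected fine of $m_j$ is at most $(B+4K)\varepsilon/2\le1$. A message that disagrees with $m^\circ$ has an expected fine of at least $k/(4N)=5c>2c+1$. By (4), it is not a best reply.

Thus every best reply agrees with $m^\circ$. Its self-description is an $x^\circ$-upper set containing $\rho^\circ$, and so contains $\theta_j$. The message $(x^\circ,U^\circ,\theta_j,\varnothing)$ has the required property. ∎

Call $m_j$ *sound* if $\theta_j\in U_j$ and $\{\theta_i\}\times U_j\subseteq V_{x_j}$. By (2), a sound message proposes $x^*$.

**Lemma 4.** *Let $m_1,m_2$ be admissible, with $m_j$ unsound. Then either $F\ge B$, or both messages are loud, both claims are true, and $F_j\ge K$.*

*Proof.* Suppose that $F<B$. Then any claim about a loud agent is true.

If the messages agreed, each self-description would contain the sender's true type. For a silent sender this is admissibility, and for a loud sender it holds because the opponent's claim is true. Then $m_j$ would be sound. So the messages disagree.

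Since $F<B$, both messages must be loud. Agent $i$ therefore reports the pair $(t_i,\rho_i)=\theta$. Since $m_j$ is unsound, $j$ misfits. ∎

#### Step 2: A BBE puts substantial probability on sound messages

Fix a BBE $(\psi,s)$. Probabilities and expectations now refer to $s$. All messages in its support are admissible.

**Lemma 5.** *For each $i$, $\ \mathbb E F_i\le K\big(1-\frac1{2N}\big)$.*

*Proof.* Let $i$ deviate to the undistorted belief. In any resulting equilibrium he best replies to a strategy $s_j'$ that is itself a best reply to some belief.

If the support of $s_j'$ contains a silent message, then Lemmas 2 and 3 and (3) give $i$ a reply with no fine.

Otherwise $j$ declares $\theta_j$ for sure, and he makes some claim $\rho$ with probability at least $1/N$. Let $i$ claim $\theta_j$. If $(\rho,\theta_j)$ is a state, let him also propose $x=f(\rho,\theta_j)$ with self-description $\{t:t\succeq_x\rho\}$. He does not misfit when $j$ claims $\rho$, so his expected fine is at most $K(1-1/N)+k$.

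By the definition of a BBE and (4), $\pi_i(s)\ge u_i^*-c-K(1-1/N)-k$. Applying (4) again gives
$$\mathbb EF_i\le K(1-1/N)+k+2c\le K\big(1-\tfrac1{2N}\big).\qquad∎$$

Put $\delta=2K/B=1/(6K)$. Lemmas 4 and 5 give
$$\Pr(F\ge B)\le\delta,\qquad\Pr(m_j\text{ is unsound})\le1-\frac1{2N}+\delta .\tag{7}$$

Let $\bar m_i$ be a most likely message under $s_i$, so that $s_i(\bar m_i)\ge1/N$. Define the set $S_j$ of *good* messages of $j$ as follows.

- If the support of $s_j$ contains a silent message, $S_j$ consists of all sound messages in the support.
- Otherwise, $S_j$ consists of the sound messages $m_j$ in the support with $F(\bar m_i,m_j)<B$.

The other messages in the support are *errors*. They are of three kinds.

1. Silent errors. These are unsound, so by Lemma 4 they cause $F\ge B$ against every admissible message.
2. Loud errors with $F(\bar m_i,m_j)<B$. These are unsound, so by Lemma 4 their claim is true.
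3. Loud errors with $F(\bar m_i,m_j)\ge B$.

Let $e_j^{(1)},e_j^{(2)},e_j^{(3)}$ be the probabilities of the three kinds, and let $e_j$ be their sum. By (7),
$$e_j^{(1)}\le\delta,\qquad e_j^{(3)}\le N\delta,\qquad s_j(S_j)\ge\frac1{2N}-(N+1)\delta\ge\frac1{4N}.\tag{8}$$
Since $N\delta<1/N$, neither $\bar m_1$ nor $\bar m_2$ is an error of kind 1 or 3.

#### Step 3: The persuasive message

Let $W_j$ be the union of the self-descriptions of the messages in $S_j$. It is an $x^*$-upper set containing $\theta_j$. Define
$$\hat U_i=\{t\in\Theta_i:\{t\}\times W_j\subseteq V_{x^*}\},\qquad d_i=(x^*,\hat U_i,\theta_j,\varnothing).$$
The set $\hat U_i$ is an $x^*$-upper set. It contains $\theta_i$ because good messages are sound.

**Lemma 6.**

*(a) A message of $i$ that agrees with all of $S_j$ proposes $x^*$, and its self-description is contained in $\hat U_i$.*

*(b) The message $d_i$ agrees with all of $S_j$.*

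*(c) If $m_j$ is admissible and agrees with $d_i$, then $F_i(d_i,m_j)=0$ and $\pi_i(d_i,m_j)\ge u_i^*$.*

*(d) The message $d_i$ is the unique best reply to some belief.*

*Proof.* Part (a) is immediate from the definitions.

(b) We need only show that the claims made in $S_j$ lie in $\hat U_i$. By (a), this holds whenever some message agrees with all of $S_j$. If the support of $s_j$ contains a silent message, Lemma 3 provides one. Otherwise $F(\bar m_i,m_j)<B$ for all $m_j\in S_j$. If $\bar m_i$ is silent, it then agrees with all of $S_j$. If $\bar m_i$ is loud, all the claims equal $\theta_i\in\hat U_i$.

(c) The fine is zero by (3). If $m_j$ is silent, the outcome is $x^*$. If $m_j$ is loud, then $y_j(x^*,\theta_j,\theta_j)=x^*$, and the payment $\varepsilon^2C$ covers any loss to $i$ from $z_j^+$.

(d) For $\rho\in\hat U_i$, consider the message $n_\rho=(x^*,W_j,\rho,\theta_j)$ of $j$. Each $n_\rho$ agrees with $d_i$.

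Against $n_{\theta_i}$, all unfined silent messages earn the same as $d_i$. A fined message earns less, because $k>2c$. An unfined loud message also earns less: it cannot improve on $y_i(x^*,\theta_i,\theta_i)=x^*$, and $\eta>\varepsilon^2C$.

Take a belief supported on the messages $n_\rho$, with positive weight on each and weight close to one on $n_{\theta_i}$. Every best reply is then silent, proposes $x^*$, and claims $\theta_j$. Against $n_\rho$, such a message earns the same as $d_i$ if it agrees with $n_\rho$, and less otherwise. It agrees with every $n_\rho$ only if its self-description is $\hat U_i$. ∎

The next lemma is the only place in the sufficiency proof where monotonicity of beliefs and plausibility are used.

**Lemma 7.** *For each $i$, $\ \pi_i(s)\ge\min\{u_i^*,\ \pi_i(d_i,s_j)\}$.*

*Proof.* Let $i$ deviate to the blind belief given by Lemma 6(d). He then plays $d_i$ in every equilibrium. Put $q=\psi_j(s_i)$ and $q'=\psi_j(d_i)$. If $q'=q$, the only plausible equilibrium is $(d_i,s_j)$, and the result follows.

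Suppose that $q'\neq q$. We show that every pure best reply to $q'$ agrees with $d_i$. Lemmas 2 and 6(c) then give $\pi_i(s)\ge u_i^*$.

Let $b$ be a message of $j$ that disagrees with $d_i$, and let $\sigma$ be the uniform distribution on $S_j$. For $m\in M_i$, put
$$D(m)=\pi_j(\sigma,m)-\pi_j(b,m).$$
By (4), $D(m)$ is within $2c$ of $F_j(b,m)-F_j(\sigma,m)$. By Lemma 6(b),
$$D(d_i)\ge L(d_i)-2c\ge B+3K-2c .$$
We claim that $D(m)<D(d_i)$ for every $m\ne d_i$. By Lemma 6(a), the following cases are exhaustive.

1. *$m$ is loud.* Then $D(m)\le B+K+k+2c<B+3K-2c$.

2. *$m$ is silent and disagrees with some member of $S_j$.* Then $F_j(\sigma,m)\ge B/N$, so $D(m)\le B+4K-B/N+2c<B$.

3. *$m$ is silent and its self-description is a proper subset of $\hat U_i$.* Then $D(m)\le L(m)+2c\le L(d_i)-3c$.

4. *$m=(x^*,\hat U_i,\rho,\varnothing)$ with $\rho\ne\theta_j$, and $m$ agrees with all of $S_j$.* If $b$ agrees with $m$, then $D(m)\le2c$. Otherwise the payoffs of $b$ against $m$ and against $d_i$ differ only through $z_j^-$, which has weight at least $1/4$. By Lemma 1(b),
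$$\pi_j(b,m)-\pi_j(b,d_i)\ge\gamma/4 .$$
The payoffs of $\sigma$ against $m$ and against $d_i$ differ only through $y_j$, so
$$\pi_j(\sigma,m)-\pi_j(\sigma,d_i)\le\varepsilon C<\gamma/4 .$$
Hence $D(m)<D(d_i)$.

This proves the claim. Taking $\alpha=1$ in (1) gives $q'(m)\le q(m)$ for all $m\neq d_i$, and at least one of these inequalities is strict. Therefore
$$\sum_m\big(q'(m)-q(m)\big)D(m)=\sum_{m\ne d_i}\big(q(m)-q'(m)\big)\big(D(d_i)-D(m)\big)>0 .$$
Since $\sigma$ is a best reply to $q$, we have $\sum_mq(m)D(m)\ge0$. So $\sum_m q'(m)D(m)>0$, and $b$ is not a best reply to $q'$. ∎

#### Step 4: Adding the two inequalities

For $m_j$ in the support of $s_j$, let $\varphi(m_j)=F_i(d_i,m_j)$. Since the claim in $d_i$ is true, we have the following bounds.

| $m_j$ | good | kind 1 | kind 2 | kind 3 |
|---|---|---|---|---|
| $\varphi(m_j)$ is at most | $0$ | $L(m_j)$ | $k$ | $K+k\le2K$ |

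For kind 2, note that $m_j$ reports the pair $\theta$. Since $\theta_i\in\hat U_i$ and $\theta_j\in W_j$, the sender of $d_i$ does not misfit.

Lemma 7, Lemma 6(c) and (4) give
$$\pi_i(s)\ge u_i^*-\mathbb E\varphi(m_j)-c\,e_j .\tag{9}$$

We next bound the sum of the payoffs from above. Suppose that both messages are good and $F=0$. Then they agree on $x^*$, and every claim about a loud agent is true, so every $y$-term equals $x^*$. Hence $\pi_1+\pi_2$ is at most $u_1^*+u_2^*$ minus $\eta-3\varepsilon^2C$ for each loud agent. For any other pair, (4) gives $\pi_1+\pi_2\le u_1^*+u_2^*+2c-F$.

Let $e_0$ be the probability that both messages are good and $F>0$. Let $\lambda$ be the probability that both are good, $F=0$, and at least one is loud. Put $R=F-\varphi(m_1)-\varphi(m_2)$. Summing (9) over $i$ and using the upper bounds yields
$$\mathbb ER+(\eta-3\varepsilon^2C)\,\lambda\ \le\ 3c\,(e_0+e_1+e_2).\tag{10}$$

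To bound $\mathbb ER$ from below, we make two observations.

- If $m_j$ is of kind 1 and $m_i$ is good or of kind 1, then both self-descriptions contain the true types. Agreement would make $m_j$ sound. So the messages disagree, which gives $F_i=L(m_j)\ge\varphi(m_j)$ and $F_j\ge k$.
- We have $R\ge-6K$ on the whole support. If neither message is of kind 1, then $R\ge-4K$. If exactly one is, then $R\ge B-(B+4K)-2K$. If both are, then $R\ge0$ by the first observation.

Now split the support into four disjoint classes.

1. *Both messages are good.* Here $R=F$, and the contribution to $\mathbb ER$ is at least $k\,e_0$.

2. *One message is good and the other is of kind 1 or 2.* Here $R\ge k$. For kind 1 this is the first observation. For kind 2, Lemma 4 gives $R\ge K-k$. By (8) and $k/(4N)=5c$, the contribution is at least $5c\sum_j\big(e_j^{(1)}+e_j^{(2)}\big)$.

3. *Both messages are of kind 1 or 2.* If the kinds are equal, then $R\ge0$; for kind 2 this follows from $R\ge K-2k$. By (8), pairs of different kinds have probability at most $\delta\sum_je_j^{(2)}$. Since $6K\delta=1$, the contribution is at least $-\sum_je_j^{(2)}$.

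4. *At least one message is of kind 3.* If $m_j$ is of kind 3, then $R(\bar m_i,m_j)\ge B-4K$, because $\bar m_i$ is not of kind 1. These pairs are distinct for $j=1$ and $j=2$, because $\bar m_i$ is not of kind 3. The contribution is at least
$$\sum_je_j^{(3)}\Big(\frac{B-4K}{N}-6K\Big)\ge5c\sum_je_j^{(3)} .$$

Altogether $\mathbb ER\ge4c\,(e_0+e_1+e_2)$. Comparing with (10) gives $e_0=e_1=e_2=\lambda=0$. So every pair in the support of $s$ consists of two silent messages that agree on $x^*$. No fee, fine or surcharge is paid, and $s$ yields $f(\theta)$. The mechanism implements $f$ in BBE.

#### Step 5: Undistorted beliefs

Let each agent $i$ send $(x^*,\{t:t\succeq_{x^*}\theta_i\},\theta_j,\varnothing)$. These messages agree. A deviation that is fined is unprofitable because $k>2c$. An unfined silent deviation leaves the outcome unchanged. An unfined loud deviation gains nothing from $y_i$, and its fee exceeds $\varepsilon^2C$. So the profile is a Nash equilibrium. By Proposition 1(c), it forms a strong BBE with undistorted beliefs. ∎

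### A.2 Proof of Proposition 2

Suppose that some finite mechanism implements $f$ in non-monotone BBE. As in Proposition 1(a), every Nash equilibrium yields the prescribed outcome.

**Threats.** Let $i$ be exposed to $r$ and $r'$ as in the statement, and let $s(r),s(r')$ be Nash equilibria in those states. The strategy $s_j(r)$ is a best reply of type $\theta_j$ to the belief $s_i(r)$. Against it, type $r_i$ obtains at most $u_i(f(r),r_i)$, so type $\theta_i$ obtains at most the right side of (5). The same holds for $r'$.

In state $\theta$, agent $j$ thus has two *threats*, each holding $i$ to at most some $\mu_i<u_i^*$. The supporting beliefs $s_i(r)$ and $s_i(r')$ are distinct, because they give type $\theta_j$ different best-reply payoffs.

Let $Z_j$ be the set of undominated strategies of $j$ in state $\theta$. It is connected, being the image of a simplex under an upper hemicontinuous correspondence with nonempty convex values. It has more than one point, since it contains a threat and a Nash equilibrium strategy. So it has no isolated points, and its non-pure elements are dense in it.

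**A family of equilibria.** Let $s\in Z_1\times Z_2$ consist of non-pure strategies, with $\pi_i(s)\ge\mu_i$ for both $i$. We claim that $s$ is a non-monotone BBE outcome.

For each $j$, choose a belief $q_j$ to which $s_j$ is a best reply. Choose a threat $p_j$ whose supporting belief $\tilde q_j$ differs from $q_j$. Define
$$\psi_j(\cdot)=\big(1-\chi(\cdot)\big)q_j+\chi(\cdot)\,\tilde q_j ,$$
where $\chi:\Delta(M_i)\to[0,1]$ is continuous, vanishes at $s_i$, and equals one at every pure strategy. Then $s$ is an equilibrium of the biased game.

Given a deviation $\psi_i'$, let $m_i$ be a pure best reply to $\psi_i'(p_j)$. The profile $(m_i,p_j)$ is an equilibrium of the new biased game. It is plausible because $\tilde q_j\neq q_j$, and it gives $i$ at most $\mu_i$. This proves the claim.

**Contradiction.** Let $G$ be the set of profiles in $Z_1\times Z_2$ that yield $f(\theta)$. It is nonempty and closed. Each point of $G$ has a relatively open neighborhood on which $\pi_i>\mu_i$ for both $i$. By the claim, a dense subset of this neighborhood lies in $G$, and hence all of it does.

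So $G$ is also relatively open, and $G=Z_1\times Z_2$ by connectedness. But a threat of $j$ and a best reply to it form a profile in $Z_1\times Z_2$ that gives $i$ less than $u_i^*$. ∎

### A.3 Proof of Proposition 4

Extend $f$ to $\prod_i\Theta_i$, keeping full support. Agent $i$ sends a type $t_i$ and a type profile $r^i$. Before fines, the outcome is
$$\frac1n\sum_i\Big[f(r^i)+\varepsilon\big(z_i^+(t_i)-z_i^+(r^i_i)\big)\Big],$$
with $\varepsilon>0$ small enough that each bracket is an outcome. Let $c$ bound all utility differences between brackets, and let $N=\max_i|\Theta_i|$. Agent $i$ pays $F_i=\sum_{j\ne i}F_{ij}$, where
$$F_{ij}=B\,\mathbf 1\{r^i_j\ne t_j\}+K\,\mathbf 1\{r^i_i\ne r^j_i\}+\mathbf 1\{(t_j,r^j)\ne(r^i_j,r^i)\}.$$
The constants are chosen afresh: first $K$ large, and then $B$ large enough that $\delta=nK/B$ is small.

Fix $\theta$, and call $m_i^*=(\theta_i,\theta)$ *truthful*. The truthful profile is a strict Nash equilibrium and yields $f(\theta)$. With blind beliefs it is a BBE outcome. Let $s$ be any BBE outcome. Given $r^i$, declaring $t_i=\theta_i$ is strictly dominant, so all declarations are true.

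**Truth has positive probability.** An agent who reports the others' types correctly, and chooses $r_i^i$ uniformly at random, has an expected fine of at most $(n-1)[K(1-1/N)+1]$. The deviation to undistorted beliefs therefore gives, for large $K$,
$$\mathbb EF_i\le(n-1)K\big(1-\tfrac1{2N}\big).$$
Hence $\Pr(r^i_{-i}\ne\theta_{-i})\le\delta$ for every $i$. By independence, the second term of the fine then gives
$$(1-\delta)\Pr(r^i_i\ne\theta_i)\le1-\tfrac1{2N}.$$
For small $\delta$, it follows that $s_i(m_i^*)>0$. So truth is a best reply to every agent's perception.

**Truth is persuasive.** Fix a report $r\ne\theta$ of agent $j$, and consider $F_{ji}(r,m_i)-F_{ji}(\theta,m_i)$ as a function of $m_i$. Each of its first two terms is maximized at $m_i^*$. The third equals one at $m_i^*$ and is at most zero elsewhere.

The outcome before fines is additively separable in the messages. So if some agents switch to truth and $j$ perceives any change, (1) makes truth his unique best reply.

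Suppose now that $i$ adopts the blind belief that all others are truthful. He then plays $m_i^*$. The adjustment process involves only unique best replies, and it stops at an equilibrium in which each $j\neq i$ plays either $m_j^*$ or $s_j$. This is the only plausible equilibrium.

**Someone gains.** Let $h_j=1-s_j(m_j^*)$. Choose the deviator $i$ with the largest $h_i$, and suppose that $h_i>0$.

Against $s_{-i}$, truth beats a false report about another agent by at least $B-(n-1)(K+1)-c$. It beats a report that is false only about $i$ himself by at least $(n-1)[K(1-2\delta)-1]-c$. Both margins exceed $K/2$.

The subsequent switches by other agents cannot raise $i$'s fine, and they change the rest of his payoff by at most $c\,h_i$. He therefore gains at least $(K/2-c)h_i>0$, a contradiction. Hence $s$ is the truthful profile. ∎
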